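\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Net}{\textsc{PrivateNet}}

\title{Private Component-by-Component Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

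\begin{abstract}
We ask what it costs to release, with differential privacy, all queries in a
Boolean composition $G(\cH_1,\ldots,\cH_k)$, given only that each class $\cH_i$
can be released to constant accuracy from $m$ records. The components' answers
do not determine the answers even to conjunctions of two queries, and the bound
obtainable through the Littlestone dimension is a tower in $m$. We prove that
\[
 \tO\!\left(\frac{k^{3/2}}{\eps}
 \left(\frac{m^2}{\alpha^2}+\frac{m^3}{\alpha}\right)\right)
\]
records suffice for accuracy $\alpha$ and every $G$, regardless of the sizes of
the domain and the classes. We also show that
$\widetilde\Omega(k^{3/2}m^2/(\eps\alpha^2))$ records can be necessary. Thus the
factor $k^{3/2}$, which appears in the upper bound of Karni and
Tsfadia~\cite{KT} for proper learning, is the true dependence on $k$ for query
release. For $\alpha\le1/m$, our bound is optimal in all four parameters up to
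logarithmic factors. The main tool is a private algorithm that outputs
polynomially many points meeting every range that contains
$\operatorname{poly}(m,\log n)$ of its $n$ input records. It uses an oracle that
needs to be private and accurate only on realizable inputs.
\end{abstract}

\tableofcontents

\section{Introduction}

The holder of a sensitive dataset often has to publish a summary before knowing
which questions will be asked of it. Differential privacy~\cite{DMNS} limits
what such a summary reveals about any one person. An algorithm $A$ is
$(\eps,\delta)$-differentially private if
\[
 \Pr[A(S)\in F]\le e^{\eps}\Pr[A(S')\in F]+\delta
\]
for every event $F$, whenever $S'$ results from replacing one record of $S$. We
work with small $\delta>0$, and study how the number of records needed for a
summary grows when simple questions are combined into complex ones.

\subsection{Private Query Release}

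For $h:\cX\to\{0,1\}$, let $h(S)$ be the fraction of records of $S$ that satisfy
$h$. An \emph{$(\alpha,\beta)$-sanitizer} for a class $\cH$ outputs a function
$\cH\to[0,1]$ that, with probability at least $1-\beta$, is within $\alpha$ of
$h(S)$ for all $h\in\cH$~\cite{BLR,BNS13}. This must hold for every dataset of
the prescribed size.

Private multiplicative weights gives a sanitizer on
$\tO(\sqrt{\log|\cX|}\log|\cH|/(\eps\alpha^2))$ records~\cite{HR,GRU}, which is
optimal in the worst case~\cite{BUV,LT}. Particular classes can be far cheaper.
Thresholds, for example, need only about $\log^*|\cX|$ records at constant
accuracy~\cite{CLNSS}. Such savings come from algorithms designed for one class.
Do they survive when the class is combined with others?

\subsection{Private Component-by-Component Release}

Given $G:\{0,1\}^k\to\{0,1\}$, let
\[
 \cC=G(\cH_1,\ldots,\cH_k)
 :=\{x\mapsto G(h_1(x),\ldots,h_k(x)):h_i\in\cH_i\}.
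\]

\paragraph{Learning.}
Alon, Beimel, Moran and Stemmer~\cite{ABMS} showed that private learners for the
components yield a private learner for $\cC$. Karni and Tsfadia~\cite{KT}
improved the bound for proper learners. They choose one component at a time,
approximately minimizing the error of its best completion, and relabel the
sample after each choice. They pay $\tO(\sqrt k/\eps)$ times the cost of a step
at accuracy $\Theta(\alpha/k)$. When that cost is linear in the inverse accuracy,
and the VC dimensions are held fixed, the dependence on $k$ is $k^{3/2}$.

\paragraph{Query release.}
Their learner publishes one near-minimizer of each completion objective. We ask
whether the entire objective can be published, that is, whether sanitizers for
the components yield a sanitizer for $\cC$. We have not found this quantitative
question in the literature.

Running the component sanitizers is not enough. The datasets $(00,11)$ and
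$(01,10)$ have the same one-way marginals and different conjunctions. Fixing one
component at a time is not available either, since every choice of $h_1$ must be
served. A qualitative answer does follow from known results: sanitizability is
equivalent to finite Littlestone dimension~\cite{ALMM,BLM,GGKM}, and composition
keeps this dimension finite~\cite{ABMS}. However, as thresholds show, a class
that can be released from $m$ records may have Littlestone dimension as large as
a tower of height about $m$.

\subsection{Our Results}

Call a $(1,\delta_0)$-differentially private $(1/20,1/20)$-sanitizer \emph{weak}.
In the informal statements, $\delta_0$ is at most $\delta$ divided by a fixed
polynomial in the final sample size. The notation $\tO$ hides polylogarithmic
factors in the sample sizes, in $k$, and in the inverse accuracy, confidence and
privacy parameters. It hides no dependence on $|\cX|$ or $|\cH_i|$.

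\begin{theorem}[Informal version of Theorem~\ref{thm:closure}]\label{thm:i1}
If each $\cH_i$ has a weak sanitizer on at most $m$ records, then every
composition $G(\cH_1,\ldots,\cH_k)$ has an $(\eps,\delta)$-differentially private
$(\alpha,\beta)$-sanitizer on
\[
 \tO\!\left(\frac{k^{3/2}}{\eps}
 \left(\frac{m^2}{\alpha^2}+\frac{m^3}{\alpha}\right)\right)
\]
records.
\end{theorem}

The components are assumed to be accurate only to within a constant, rather than
to within $\alpha/k$. The first term of the bound cannot be improved.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
For $k\ge3$ and $\alpha\le1/1200$, there are classes with weak sanitizers on $m$
records and a composition of them for which
$\widetilde\Omega(k^{3/2}m^2/(\eps\alpha^2))$ records are necessary.
\end{theorem}

The two bounds always differ by a factor of at most $\tO(1+\alpha m)$. In
particular, composing just three classes can square the cost of release.

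The upper bound rests on a private analogue of the epsilon-net theorem. Its error
is additive and grows only polylogarithmically with the size of the dataset. This
is what allows accuracy $\alpha/k$ for a component at a price linear in
$k/\alpha$.

\begin{theorem}[Informal version of Theorem~\ref{thm:net}, with
Lemmas~\ref{lem:oracle} and~\ref{lem:dims}]
If $\cH$ has a weak sanitizer on $m$ records, then a
$(1,\delta)$-differentially private algorithm, given $n$ records, outputs a set
$N\subseteq\cX$ of polynomial size with the following property. With high
probability, any two members of $\cH$ that agree on $N$ disagree on only
$\tO(m^3)$ records.
\end{theorem}

\subsubsection{Applications}

\paragraph{Accuracy amplification.}
For $k=1$, Theorem~\ref{thm:i1} turns any weak sanitizer into one of arbitrary
accuracy at polynomial cost.

\paragraph{Completion objectives.}
Treating the label as one more component releases the errors of all hypotheses in
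$\cC$. The completion objectives of~\cite{KT} then become post-processing,
simultaneously for all prefixes and all parameterizations. In particular, every
subclass of $\cC$ has a proper agnostic learner with the sample bound of
Theorem~\ref{thm:i1} (Corollary~\ref{cor:objectives}).

\subsection{Related Work}

The closest quantitative closure result for sanitizers that we know is due to
Beimel, Nissim and Stemmer~\cite{BNS13}. They pass from a class to its
exclusive-or with the label, which is a single fixed function. Boosting for
queries~\cite{DRV} increases the fraction of queries that are answered well, but
not the accuracy of the answers. For private \emph{learning}, recent work gives a
nearly linear bound in the Littlestone dimension~\cite{MYan} and
characterizations of the sample complexity~\cite{DS,YDL}, including a product law
for classes on disjoint domains~\cite{YDL}.

We use several earlier ideas. Bassily et al.~\cite{BCMNUW} use public data to
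select finitely many representative queries, shrink the domain using the dual VC
dimension, and apply private multiplicative weights. We follow this outline, with
a private net in place of public data and an additional reduction of the domain.
Our compression lemma adapts the argument of Montasser, Hanneke and
Srebro~\cite{MHS} for robust learning, which builds on~\cite{MYeh}.

Oracles that are private only on realizable inputs come from~\cite{KT}. Yu, Deng
and Liu~\cite[Lemma~2.7]{YDL} call such a procedure once, on a uniformly random
realizable subset. We make many adaptive calls on weighted subsets. Charging a
record only when it is used follows the private set cover algorithm of Gupta et
al.~\cite{GLMRT}; see also~\cite{SS,CLNSS}.

The hard queries in our lower bound are a variant of those of Bun, Ullman and
Vadhan~\cite{BUV}, and the attack is their combination of reconstruction and
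fingerprinting. What we add there is the decomposition into inexpensive
components.

\subsection{Open Questions}

At constant accuracy, we place the exponent of $m$ between $2$ and $3$, and we do
not know its value. Our algorithms also search over exponentially large sets. It
would be useful to identify classes for which private nets can be constructed
efficiently.

\subsection{Paper Organization}

Section~\ref{sec:technique} outlines the argument, and Section~\ref{sec:prelim}
states the tools we cite. Section~\ref{sec:framework} defines the oracles.
Section~\ref{sec:net} presents \Net, whose privacy and utility are proved in
Sections~\ref{sec:privacy} and~\ref{sec:utility}. Section~\ref{sec:apps} derives
the closure theorem, and Section~\ref{sec:lower} proves the lower bound. The
appendices prove the auxiliary lemmas.

\section{Our Technique}\label{sec:technique}

\subsection{The Setting}

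Call the sets $h\setminus h'$, for $h,h'\in\cH_i$, \emph{ranges}. Suppose that a
small public set $N_i$ meets every range containing many records. Hypotheses that
agree on $N_i$ are then nearly interchangeable on the data, so $\cH_i$ can be
replaced by one representative for each labeling of $N_i$. A random subset of the
data would serve as $N_i$, but cannot be published.

A weak sanitizer solves a local version of this problem. Given a set $W$ of
records, it privately produces a family that includes all ranges containing $W$,
and only ranges containing at least half of $W$. We cannot afford a call for each
of the many subsets cut out by the ranges.

\subsection{Our PrivateNet Algorithm}

Consider the small sets of records that lie in a range missed by the current net.
We give such a set $W$ the weight $q^{|W|}$, for a small $q$, sample one according
to its weight, and call the local procedure on it. After a batch of calls, we
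enlarge the net using only the returned families.

\paragraph{Privacy analysis sketch.}
The candidate sets are closed under taking subsets. Hence a record changes the
law of a call by a factor $1\pm O(q)$, and changes it in total variation by at
most the probability that the record is sampled. We set a record aside after it
has been sampled $\ell$ times. The privacy cost then depends on $q\ell$, rather
than on the number of calls. At most half of the records are set aside, and we
repeat the process on them.

\paragraph{Utility analysis sketch.}
We need the new points to meet \emph{all} ranges containing a fresh random $W$.
The universal quantifier prevents a direct use of VC generalization. Instead, we
choose points that can be reconstructed from a small part of the batch. A
compression bound then shows that a batch is likely to remove a constant fraction
of the total weight.

\section{Preliminaries}\label{sec:prelim}

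\subsection{Notation}

The domain $\cX$ is finite, classes are nonempty, and logarithms are natural
unless a base is shown. We identify Boolean functions with subsets of $\cX$.
Distinct records may hold the same point, and they are counted separately. A set
of points \emph{pierces} a family if it meets every member.

The \emph{cells} of a family are the maximal subsets of $\cX$ on which all its
members are constant. The dual VC dimension of a class is the largest $t$ for
which some $t$ members have $2^t$ cells. A class has \emph{exponents} $(u,u^*)$,
where $u,u^*\ge1$, if it has at most $(t+1)^u$ traces on any $t$ points and any
$t$ of its members have at most $(t+1)^{u^*}$ cells. By Sauer's lemma, positive
integer upper bounds on the VC and dual VC dimensions are exponents.

\subsection{Differential Privacy}

Two laws are $(\eps,\delta)$-\emph{indistinguishable} if the inequality defining
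differential privacy holds between them in both directions. We use
post-processing, basic composition, and the following facts.

\begin{theorem}\label{thm:dp}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If deleting any one record gives $(\eps/2,\delta/3)$-indistinguishable
outputs, the algorithm is $(\eps,\delta)$-differentially private.
\item[(b)] \cite{BBG} Running a $(1,\delta)$-differentially private algorithm on a
fixed fraction at most $\rho$ of the records, sampled without replacement, is
$(2\rho,\rho\delta)$-differentially private.
\item[(c)] \cite{DRV} For every $\delta'\in(0,1)$, the adaptive composition of $k$
$(\eps,\delta)$-differentially private algorithms is
$(\eps\sqrt{2k\log(1/\delta')}+2k\eps^2,\ k\delta+\delta')$-differentially private.
\end{enumerate}
\end{theorem}

Part (a) follows by writing a replacement as a deletion and an insertion.

\begin{theorem}[Private multiplicative weights \cite{HR,GRU}]\label{thm:pmw}
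There is a constant $C$ such that, for $\alpha,\beta,\eps,\delta\in(0,1)$, a class
$\cQ$ with at most $D$ cells, $D\ge3$, has an $(\eps,\delta)$-differentially
private $(\alpha,\beta)$-sanitizer on $n$ records whenever
\[
 n\ge C\,\frac{\sqrt{\log D}\,\log(2/\delta)}{\eps\alpha^2}
 \log\frac{2|\cQ|\log D}{\alpha\beta}.
\]
\end{theorem}

\subsection{Probabilistic Tools}

\begin{theorem}[Approximations \cite{VC}]\label{thm:vc}
There is a constant $C$ with the following property. For a finite set system of VC
dimension at most $d$, $d\ge1$, a distribution on its ground set, and an integer
$a\ge Cd$, there is a sequence of $a$ elements in which the frequency of every set
is within $1/4$ of its probability.
\end{theorem}

\begin{theorem}[Freedman \cite{Freedman}]\label{thm:freedman}
Let $\Lambda_0,\ldots,\Lambda_T$ be a martingale with increments of absolute value
at most $b$, and let $V$ be the sum of their conditional variances. Then, for
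$a,\sigma>0$,
\[
 \Pr[\,|\Lambda_T-\Lambda_0|\ge a,\ V\le\sigma^2\,]
 \le2\exp\bigl(-a^2/(2\sigma^2+2ab)\bigr).
\]
\end{theorem}

\section{Component-by-Component Release Framework}\label{sec:framework}

\subsection{Private Containment Oracles}

Let $\cR$ be a class, whose members we call ranges. A multiset of points is
\emph{realizable} if some range contains it.

\begin{definition}[Containment oracle]\label{def:oracle}
A containment oracle of size $M$ with parameter $\delta_0$ is a randomized
algorithm $B$ that maps realizable multisets of size at most $M$ to subfamilies of
$\cR$ and satisfies the following.
\begin{enumerate}
\item \textbf{Privacy on realizable inputs.} If $W\cup\{x\}$ is realizable and has
size at most $M$, then $B(W)$ and $B(W\cup\{x\})$ are
$(1,\delta_0)$-indistinguishable.
\item \textbf{Utility.} If $W$ is realizable and $|W|=M$, then with probability at
least $0.99$ the family $B(W)$ includes every range containing $W$, and each of
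its members contains at least $M/2$ elements of $W$.
\end{enumerate}
\end{definition}

\subsection{Oracles from Weak Sanitizers}

\begin{lemma}\label{lem:oracle}
Suppose that $\cH$ has exponents $(v,v^*)$ and a weak sanitizer on $m$ records.
Then $\cR=\{h\setminus h':h,h'\in\cH\}$ has exponents $(2v,2v^*)$. It has a
containment oracle of size $M$ with parameter $\delta_0$ for every multiple
$M\ge4000m$ of $m$.
\end{lemma}

\begin{proof}
The exponents follow by counting traces and cells separately for $h$ and $h'$.

Given $W$, pad it to size $M$ with copies of a fixed point, permute it at random,
and split it into blocks of size $m$. Run the sanitizer on each block and average
the outputs to obtain $f:\cH\to[0,1]$ (compare~\cite[Lemma~5.1]{BNS13}). Return
\[
 \{h\setminus h':f(h)-f(h')\ge3/4\}.
\]
Inserting a point into $W$ replaces one padding point. With the permutations
coupled, this changes one entry of one block, which proves privacy.

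Let $|W|=M$ and fix the permutation. The maximal errors on the blocks are
independent, lie in $[0,1]$, and have expectation at most $1/10$. By Hoeffding's
inequality, their average exceeds $1/8$ with probability at most $e^{-5}<0.01$.
Otherwise $|f(h)-h(W)|\le1/8$ for every $h$. In that case
$W\subseteq h\setminus h'$ implies $f(h)-f(h')\ge3/4$, and the latter inequality
implies $(h\setminus h')(W)\ge h(W)-h'(W)\ge1/2$.
\end{proof}

A weak sanitizer also bounds both dimensions. Bounds of this kind are standard;
Appendix~\ref{app:finger} proves the version we need.

\begin{lemma}\label{lem:dims}
A class with a weak sanitizer on $m$ records, where $\delta_0\le1/(100m)$, has VC
dimension at most $4m$ and dual VC dimension at most $(48m)^2$.
\end{lemma}

\section{Generic Net Construction}\label{sec:net}

\begin{theorem}[Private net guarantee]\label{thm:net}
Let $\cR$ have exponents $(u,u^*)$ and a containment oracle of size
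$M\ge2u\log_2(n+1)+16$ with parameter $\delta_0$. For $\beta,\delta\in(0,1)$, set
$\lambda:=\log(nMu^*/(\beta\delta))$. On datasets of $n$ records, \Net\ is
$(1,\delta+n\delta_0)$-differentially private and outputs $N\subseteq\cX$ with
$\log(|N|+1)=O(\lambda)$. With probability at least $1-\beta$, the set $N$ meets
every range containing at least
\[
 E=O\!\left(\lambda^5M^{3/2}\sqrt{uu^*}\right)
\]
records.
\end{theorem}

We keep this notation through Section~\ref{sec:utility}. Note that $u\le M$, and
that $\lambda$ is at least $2$, $\log(n+1)$ and $\log(6/\delta)$.

We first describe the candidate additions to the net. Fix
$\tau\in[1/(12n),1/12]$, and let $y:=\lceil8(u\log(n+1)+1)/\tau\rceil$. For
$\cF\subseteq\cR$, let $Y(\cF)$ be the first sequence in $\cX^y$, under a fixed
ordering, that has at least $\tau y/2$ entries in every member of $\cF$. If there
is no such sequence, let $Y(\cF)$ be empty. Given families $\cF_1,\ldots,\cF_R$
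and a matrix of indices $I\in[R]^{b\times a}$, define the set of points
\begin{equation}\label{eq:YI}
 Y_I:=\bigcup_{j=1}^{b}Y\bigl(\cF_{I_{j1}}\cup\cdots\cup\cF_{I_{ja}}\bigr).
\end{equation}
It depends only on the at most $ab$ families named by $I$.

\begin{lemma}[Compression of piercing sets]\label{lem:compress}
There are integers $a=O(u^*\lambda/\tau)$ and $b=O(u\lambda)$, depending only on
$n,u,u^*,\tau$, with the following property. Let $A$ be a nonempty multiset of at
most $n$ points, and let $\emptyset\ne\Gamma\subseteq[R]$. If every range in
$\bigcup_{t\in\Gamma}\cF_t$ contains at least $\tau|A|$ elements of $A$, then some
$Y_I$ pierces this union.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:compress}.
\end{proof}

For a set $A$ of records and a set $N$ of points, define
\[
 \cK(A,N):=\{\emptyset\}\cup
 \{W\subseteq A:|W|\le M,\ W\text{ lies in a range disjoint from }N\}.
\]
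This collection is closed under taking subsets. It shrinks when $A$ shrinks or
$N$ grows. Choose a large universal constant $c_1$, and then a large universal
constant $c_2$. Set
\begin{gather*}
 s:=M\bigl\lceil c_2\lambda^4\sqrt{Muu^*}\bigr\rceil,\qquad q:=M/s,\qquad
 J:=\lceil16M\lambda\rceil,\qquad \ell:=\lceil4c_1Juu^*\lambda^3q\rceil,\\
 n_i:=n/2^i,\qquad \tau_i:=\frac{s}{12n_i},\qquad
 R_i:=\lceil c_1uu^*\lambda^3n_i/s\rceil,\qquad
 Z(A,N):=\sum_{W\in\cK(A,N)}q^{|W|}.
\end{gather*}
Let $L$ be the number of integers $i\ge0$ with $n_i\ge s$. Thus
$L\le\min\{n,2\lambda\}$.

\begin{algorithm}[H]
\caption{\Net}
\begin{algorithmic}[1]
\Statex \textbf{Input:} At most $n$ records and a containment oracle $B$.
\Statex \textbf{Parameters:} As above, computed from the public bound $n$.
\State Set $N\gets\emptyset$ and make all records active.
\For{each level $i=0,\ldots,L-1$}
 \State Set the counter of every active record to $0$.
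 \For{each of $J$ phases}
  \For{each round $t=1,\ldots,R_i$}
   \State Let $A$ be the set of active records.
   \State Draw $W_t\in\cK(A,N)$ with probability $q^{|W_t|}/Z(A,N)$, and set
   $\cF_t\gets B(W_t)$.
   \State Increment the counters in $W_t$. Deactivate records whose counter is $\ell$.
  \EndFor
  \State With $\tau=\tau_i$, choose the first $I$ maximizing
  $|\{t:Y_I\text{ pierces }\cF_t\}|$.
  \State Set $N\gets N\cup Y_I$.
 \EndFor
 \State Discard the active records. Reactivate those deactivated in this level.
\EndFor
\State \Return $N$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Invariants]\label{lem:inv}
In every execution, each oracle input is realizable and has size at most $M$, and
each record belongs to at most $L\ell$ oracle inputs. After $i$ levels, at most
$n_i$ records are active.
\end{lemma}

\begin{proof}
The first two claims follow from the definitions of $\cK$ and of the counters. In
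level $i$, the counters sum to at most
$JR_iM\le2c_1Juu^*\lambda^3qn_i\le\ell n_i/2$. Hence at most $n_{i+1}$ of them
reach $\ell$.
\end{proof}

Each phase adds at most $by=O(u^2\lambda^2n)$ points, so
$\log(|N|+1)=O(\lambda)$. If $L=0$, then $n<s$, the output is empty, and
Theorem~\ref{thm:net} holds with $E=s$. We therefore assume $L\ge1$ in the next
two sections, which complete the proof.

\section{Privacy Analysis}\label{sec:privacy}

The number of oracle calls grows linearly with $n$, so composing them would be too
expensive. We instead bound the total influence of one record.

\subsection{A Charging Lemma}

\begin{lemma}\label{lem:charge}
There is a universal $c>0$ for which the following holds. Let $P,Q$ be laws of a
finite sequence of finitely valued random variables. Let $P_t,Q_t$ be the
conditional laws of entry $t$ given the earlier entries, and let $d_t$ be their
total variation distance. Suppose that $0<\gamma\le U$ and that, for every $t$ and
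every history of positive $P$-probability,
\[
 |P_t-Q_t|\le\gamma Q_t\ \text{ pointwise},\qquad
 \E_P\Bigl[\sum_{t'\ge t}d_{t'}\Bigm|\text{entries before }t\Bigr]\le U.
\]
If $\eps,\delta\in(0,1)$ and $\gamma U\le c\,\eps^2/\log^2(2/\delta)$, then $P$
and $Q$ are $(\eps,\delta)$-indistinguishable.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:charge}.
\end{proof}

\subsection{Privacy of \Net}

Fix a record $x$, and compare the executions with and without $x$. Number all
rounds consecutively, and define the \emph{view} as the sequence of pairs
$(W_t\setminus\{x\},\cF_t)$. The view is used only in the analysis. Its entries
before round $t$ determine the current net, as well as the counter and status of
every record other than $x$. In particular, the complete view determines the
output.

\paragraph{Step 1: Removing the oracle's additive slack.}
Write $B_W$ for the law of $B(W)$. When $W\cup\{x\}$ is a valid oracle input, the
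pointwise minimum of $B_{W\cup\{x\}}$ and $eB_W$ has mass at least $1-\delta_0$.
Adding the missing mass below $eB_W$ gives a law $B'_W\le eB_W$ within total
variation distance $\delta_0$ of $B_{W\cup\{x\}}$.

Modify the execution with $x$ to use $B'_W$ whenever its oracle input is
$W\cup\{x\}$. This affects at most $U:=L\ell$ calls. By coupling, it changes the
law of the view by at most $U\delta_0$ in total variation. Let $P$ be the modified
law, and let $Q$ be the law of the view without $x$.

\paragraph{Step 2: Analyzing one round.}
Fix the view before round $t$. Let $A$ be the set of active records other than
$x$, and let $\pi(W):=q^{|W|}/Z(A,N)$ on $\cK(A,N)$. Then
$Q_t(W,\cF)=\pi(W)B_W(\cF)$. Define
\[
 \cE:=\{W\subseteq A:W\cup\{x\}\in\cK(A\cup\{x\},N)\},\qquad\theta:=\pi(\cE).
\]
Closure under subsets gives $\cE\subseteq\cK(A,N)$. Also, the members of
$\cK(A\cup\{x\},N)$ that omit $x$ are exactly those of $\cK(A,N)$.

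An active $x$ therefore enters $W_t$ with probability $q\theta/(1+q\theta)$, and
an inactive $x$ never does. Given that it enters, $W_t\setminus\{x\}$ has law
$\pi(\cdot\mid\cE)$. Given that it does not, $W_t$ has law $\pi$, whatever the
status of $x$. Let $p_t\le q\theta$ be the probability that $x\in W_t$ in the
modified execution, given the view so far. If $\theta=0$, then $P_t=Q_t$.
Otherwise,
\[
 P_t=(1-p_t)Q_t+p_tQ'_t,\qquad
 Q'_t(W,\cF):=\pi(W\mid\cE)B'_W(\cF)\le\frac e\theta\,Q_t(W,\cF).
\]
In both cases, $|P_t-Q_t|\le3qQ_t$ and $d_t\le p_t$.

\paragraph{Step 3: Calibration.}
Given the view before round $t$, the expectation of $\sum_{t'\ge t}p_{t'}$ is the
expected number of remaining calls that contain $x$. It is at most $U$. With
$\gamma:=3q\le U$, our parameters give
\[
 \gamma U=O\bigl(\lambda q+Muu^*\lambda^5q^2\bigr)=O\bigl(1/(c_2\lambda^3)\bigr).
\]
For large $c_2$, Lemma~\ref{lem:charge} shows that $P$ and $Q$ are
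$(1/2,\delta/3)$-indistinguishable. Undoing Step~1 adds at most $2U\delta_0$ to
the second parameter. By Theorem~\ref{thm:dp}(a), \Net\ is
$(1,\delta+6U\delta_0)$-differentially private. Finally, $\gamma U\le1/2$ implies
$6U\le1/q\le s\le n$. This proves the privacy claim of Theorem~\ref{thm:net}.

\section{Utility Analysis}\label{sec:utility}

Call a state $(A,N)$ \emph{unfinished} if some range disjoint from $N$ contains at
least $400s$ records of $A$. Call a pair $(W,\cF)$ \emph{good for $A$} if
$W\ne\emptyset$, the family $\cF$ includes every range containing $W$, and every
member of $\cF$ contains at least $s/12$ records of $A$.

\begin{lemma}[One-round utility]\label{lem:round}
A pair drawn by the algorithm in an unfinished state $(A,N)$ is good for $A$ with
probability at least $0.97$.
\end{lemma}

\begin{proof}
Write $\cK=\cK(A,N)$ and $Z=Z(A,N)$. The assumption on $M$ gives
$(n+1)^u2^{-M/2}\le2^{-8}$.

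We first bound the weight of the sets with $|W|<M$. Consider those lying in a
range that is disjoint from $N$ and contains at least $200s$ records of $A$. Each
has at least $199s$ extensions by one record in $\cK$, and each member of $\cK$ is
such an extension of at most $M$ sets. Their total weight is thus at most
$MZ/(199sq)=Z/199$.

Each remaining set lies in one of at most $(n+1)^u$ traces on $A$ of size less
than $200s$. Their total weight is at most
\[
 (n+1)^u\sum_{j<M}\binom{200s}{j}q^j
 \le(n+1)^u\binom{200s}{M}q^M
 \le(n+1)^u2^{-M}\binom{400s}{M}q^M\le2^{-8}Z.
\]
The first inequality holds because consecutive terms grow by a factor of at least
$199$. The last uses that the state is unfinished.

Next, $\Pr[V\subseteq W]\le q^{|V|}$ for every $V\subseteq A$, since
$W\mapsto W\setminus V$ maps the members of $\cK$ containing $V$ injectively into
$\cK$. Let $j=\lceil M/2\rceil$. A fixed trace of size $z<s/12$ contains at least
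$j$ records of $W$ with probability at most
\[
 \binom zjq^j\le(ezq/j)^j\le(e/6)^j\le2^{-M/2}.
\]
The probability that this happens for some trace is at most $2^{-8}$.

Outside these events, the pair is good whenever the oracle succeeds. The total
failure probability is at most $1/199+2\cdot2^{-8}+0.01<0.03$.
\end{proof}

\begin{lemma}[One-phase utility]\label{lem:phase}
If a phase starts in an unfinished state, then with probability at least $1/2$ the
value of $Z$ at its end is at most $3/4$ of the value at its start.
\end{lemma}

\begin{proof}
Let $(A,N)$ be the initial state, let $\pi$ be its distribution on $\cK(A,N)$, and
write $R=R_i$. Generate an infinite sequence of independent pairs $(W,B(W))$ with
$W\sim\pi$. We can run the phase by scanning this sequence and accepting a pair
exactly when all records of $W$ are still active. Since $N$ is fixed during the
rounds, this gives the correct distribution. The acceptance probability is the
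ratio of the current value of $Z$ to its initial value.

Say that a set $Y$ of points \emph{eliminates} $W$ if $W\ne\emptyset$ and $Y$ meets
every range containing $W$. Once $Y$ is added to the net, such a set leaves $\cK$.
For large $c_1$, we have $R\ge1000$ and $ab\log(2R)\le R/128$. Consider three
events.
\begin{enumerate}
\item The acceptance probability stays above $3/4$, but the phase scans more than
$2R$ pairs. Mark a step of the scan if it accepts, if the phase has already ended,
or if the acceptance probability is already at most $3/4$. Every step is marked
with conditional probability at least $3/4$. The event requires fewer than $R$
marks in $2R$ steps, so it has probability at most $e^{-R/4}$.

\item More than $R/8$ of the first $2R$ pairs are not good for $A$. By
Lemma~\ref{lem:round} and Hoeffding's inequality, this has probability at most
$e^{-R/256}$.

\item Some set $Y_I$, formed by~\eqref{eq:YI} from the first $2R$ pairs, eliminates
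at least $3R/4$ of their sets $W$, but eliminates a fresh $W\sim\pi$ with
probability less than $1/4$. Fix $I$ and condition on the at most $ab\le R/8$ pairs
it names. The set $Y_I$ is then fixed, and it must eliminate at least $5R/8$ of the
other, independent, sets. Hoeffding's inequality and a union bound give probability
at most $(2R)^{ab}e^{-R/64}\le e^{-R/128}$.
\end{enumerate}
With probability at least $1/2$, none of these occurs. Assume so. If the acceptance
probability ever falls to $3/4$ or below, we are done. Otherwise, the $R$ accepted
pairs are among the first $2R$, and at least $7R/8$ of them are good.

Each range in a good family contains at least $s/12\ge\tau_i|A|$ records of $A$, by
Lemma~\ref{lem:inv}. By Lemma~\ref{lem:compress}, some candidate pierces all the
good accepted families. The candidate chosen by the algorithm therefore pierces at
least $7R/8$ families, of which at least $3R/4$ are good. It eliminates the sets
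$W$ of those good pairs. Since the third event does not occur, it eliminates sets
of total $\pi$-probability at least $1/4$.
\end{proof}

\begin{lemma}[Iterated utility]
With probability at least $1-\beta$, every range disjoint from the output contains
fewer than $(400L+1)s$ records.
\end{lemma}

\begin{proof}
Within a level, let $\Phi$ equal $Z$ in an unfinished state and $0$ otherwise. A
finished state stays finished until the level ends, and $Z$ never increases. By
Lemma~\ref{lem:phase}, each phase multiplies $\E\Phi$ by at most $7/8$. Always
$1\le Z\le(n+1)^M\le e^{M\lambda}$. The level therefore ends unfinished with
probability at most $(7/8)^Je^{M\lambda}\le e^{-M\lambda}\le\beta/L$.

Suppose that every level ends finished. A range disjoint from the output then
contains fewer than $400s$ of the records discarded at each level. By
Lemma~\ref{lem:inv}, at most $n_L<s$ records are never discarded.
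\end{proof}

Since $(400L+1)s=O(\lambda^5M^{3/2}\sqrt{uu^*})$, this completes the proof of
Theorem~\ref{thm:net}.

\section{Applications}\label{sec:apps}

\subsection{Reducing the Number of Cells}

A net reduces a class with exponents $(v,v^*)$ to $\exp(\tO(v))$ queries, which
may have $\exp(\tO(vv^*))$ cells. Applying Theorem~\ref{thm:pmw} at that point
would lose a factor $\sqrt v$ in the leading term. To avoid this loss, we predict
all these queries from polynomially many of them.

\begin{lemma}\label{lem:cells}
Let $\cQ$ have at most $2^K$ cells, where $K\ge1$, and let
$\beta,\eps,\delta\in(0,1)$. There is an $(\eps,\delta)$-differentially private
algorithm that, given $n$ records, outputs $\Sigma\subseteq\cQ$ with
$|\Sigma|\le2nK/\beta$ and Boolean functions $(\widehat h)_{h\in\cQ}$ that are
constant on the cells of $\Sigma$. With probability at least $1-\beta$, every
$\widehat h$ disagrees with $h$ on at most
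\[
 O\!\left(\frac{\sqrt K\log(2/\delta)}{\eps}\log\frac{2|\cQ|}{\beta}\right)
\]
records.
\end{lemma}

\begin{proof}
We run the halving algorithm for all points at once. For $\Sigma\subseteq\cQ$, let
$V_\Sigma(x)$ be the set of cells of $\cQ$ inside the cell of $\Sigma$ that
contains $x$. Let $h^\Sigma(x)$ be the majority value of $h$ over $V_\Sigma(x)$,
with ties going to $1$. This function is constant on the cells of $\Sigma$. If
$h^\Sigma(x)\ne h(x)$, adding $h$ to $\Sigma$ at least halves $|V_\Sigma(x)|$. As
$\Sigma$ grows, this can happen at most $K$ times for each $x$.

Let $\gamma:=c'\eps/(\sqrt K\log(2/\delta))$ for a small constant $c'$, and let
$T:=\lceil2nK/\beta\rceil$. Start with $\Sigma_1=\emptyset$. In round $t\le T$, let
$e_t(h)$ count the records on which $h^{\Sigma_t}\ne h$. Draw $h_t\in\cQ$ with
probability proportional to $(1+\gamma)^{e_t(h_t)}$, and set
$\Sigma_{t+1}=\Sigma_t\cup\{h_t\}$. Finally, choose $t^*\in[T]$ uniformly, and
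output $\Sigma=\Sigma_{t^*}$ and $\widehat h=h^\Sigma$.

For privacy, let $P$ and $Q$ be the laws of $(h_t)_t$ with and without a record
$x$, for the same $T$. Given the history, put
$F_t:=\{h:h^{\Sigma_t}(x)\ne h(x)\}$. Then
\[
 P_t(h)=Q_t(h)\,\frac{1+\gamma\mathbf 1[h\in F_t]}{1+\gamma Q_t(F_t)}.
\]
Thus $|P_t-Q_t|\le\gamma Q_t$ and $d_t=P_t(F_t)-Q_t(F_t)\le\gamma P_t(F_t)$. The
event $h_t\in F_t$ occurs at most $K$ times. Lemma~\ref{lem:charge}, with
$U=\gamma K$, gives $(\eps/2,\delta/3)$-indistinguishability, and
Theorem~\ref{thm:dp}(a) applies.

For utility, $\sum_te_t(h_t)\le nK$, so $e_{t^*}(h_{t^*})>0$ has probability at
most $\beta/2$. In any round with
$\max_he_t(h)\ge(2/\gamma)\log(2|\cQ|/\beta)$, the probability of drawing a query
with $e_t(h_t)=0$ is at most $\beta/2$. A union bound finishes the proof.
\end{proof}

\subsection{Closure under Boolean Composition}

\begin{theorem}[Private release of Boolean compositions]\label{thm:closure}
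Suppose that each of $\cH_1,\ldots,\cH_k$ has a weak sanitizer on at most $m$
records, with $\delta_0\le1/(100m)$. Let $v$ and $v^*$ be their largest VC and dual
VC dimensions, taken to be at least $1$. For every $G$ and all
$\alpha,\beta,\eps,\delta\in(0,1)$, the class $G(\cH_1,\ldots,\cH_k)$ has an
$(\eps,\delta+n\delta_0)$-differentially private $(\alpha,\beta)$-sanitizer on
\[
 n=\tO\!\left(\frac{k^{3/2}}{\eps}\left(\frac{v\sqrt{v^*}}{\alpha^2}
   +\frac{m^{3/2}\sqrt{vv^*}}{\alpha}\right)\right)
 \le\tO\!\left(\frac{k^{3/2}}{\eps}\left(\frac{m^2}{\alpha^2}
   +\frac{m^3}{\alpha}\right)\right)
\]
records.
\end{theorem}

\begin{proof}
The second bound follows from the first by Lemma~\ref{lem:dims}. The algorithm has
three steps. Each requires $n$ to exceed a part of the first bound, times a
polylogarithmic factor that may involve $n$. An $n$ of the stated order meets all
these requirements.

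\paragraph{Step 1: Choosing representatives.}
Set $\rho:=\eps/(12\sqrt{k\log(6/\delta)})$, $n':=\lfloor\rho n\rfloor$ and
$\tau:=\alpha/(6k)$. Lemma~\ref{lem:oracle} gives an oracle for
$\cR_i=\{h\setminus h':h,h'\in\cH_i\}$ whose size $M=O(m+v\log n)=\tO(m)$ meets the
hypothesis of Theorem~\ref{thm:net}. For each $i$, draw a fresh subsample of $n'$
records without replacement. Run \Net\ for $\cR_i$ on it, with $\beta/(4k)$ and
$\delta/(6k)$ in place of $\beta$ and $\delta$, to obtain $N_i$.

By Theorem~\ref{thm:dp}(b), each run is
$(2\rho,\ \delta/(6k)+\rho^2n\delta_0)$-differentially private. Since
$k\rho^2\le1$, Theorem~\ref{thm:dp}(c) with $\delta'=\delta/6$ shows that the whole
step is $(\eps/3,\ \delta/3+n\delta_0)$-differentially private.

Apply Chernoff's bound for sampling without replacement to each trace of $\cR_i$ on
$S$. Except with probability $(n+1)^{2v}e^{-\tau n'/8}$, every range $r$ with
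$r(S)\ge\tau$ contains at least $\tau n'/2$ records of the subsample. We require
this probability to be at most $\beta/(4k)$, and we require
$\tau n'/2\ge E=\tO(m^{3/2}\sqrt{vv^*})$. Both hold for
\[
 n=\tO\bigl(k^{3/2}m^{3/2}\sqrt{vv^*}/(\eps\alpha)\bigr).
\]
Let $\cQ_i\subseteq\cH_i$ contain one representative of each trace on $N_i$. Always
$\log|\cQ_i|=\tO(v)$. With probability at least $1-\beta/2$, for every $i$, each
member of $\cH_i$ differs from its representative on at most a $2\tau=\alpha/(3k)$
fraction of $S$, because $N_i$ misses both of their set differences.

\paragraph{Step 2: Reducing the domain.}
Let $\cQ=\bigcup_i\cQ_i$. Any $t$ of its members have at most $(t+1)^{kv^*}$ cells.
We may therefore apply Lemma~\ref{lem:cells} to $S$ with
$K=kv^*\log_2(|\cQ|+1)=\tO(kvv^*)$, privacy $(\eps/3,\delta/3)$ and failure
probability $\beta/4$. On success, each $\widehat h$ differs from $h$ on
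$\tO(v\sqrt{kvv^*}/\eps)$ records. Since $v\le4m$, this is at most $\alpha n/(3k)$
for $n$ of the order required in Step~1. The set $\Sigma$ has at most
$(|\Sigma|+1)^{kv^*}=\exp(\tO(kv^*))$ cells.

\paragraph{Step 3: Releasing the answers.}
The class $\{G(\widehat h_1,\ldots,\widehat h_k):h_i\in\cQ_i\}$ has
$\exp(\tO(kv))$ members, all constant on the cells of $\Sigma$. Apply
Theorem~\ref{thm:pmw} to it with accuracy $\alpha/3$, failure probability $\beta/4$
and privacy $(\eps/3,\delta/3)$. This requires
\[
 n=\tO\bigl(\sqrt{kv^*}\cdot kv/(\eps\alpha^2)\bigr).
\]
To answer a query, fix a representation $G(g_1,\ldots,g_k)$ of it. Let $h_i$ be the
representative of $g_i$, and return the answer for
$G(\widehat h_1,\ldots,\widehat h_k)$. The two compositions agree wherever
$g_i=\widehat h_i$ for all $i$. With probability at least $1-\beta$, every answer
therefore has error at most $k\cdot2\alpha/(3k)+\alpha/3=\alpha$. Basic composition
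of the three steps gives the privacy bound.
\end{proof}

Choosing any dataset whose answers are within $\alpha$ of the released ones gives
synthetic data with error $2\alpha$.

\subsection{Releasing the Completion Objectives}

\begin{corollary}\label{cor:objectives}
Under the hypotheses of Theorem~\ref{thm:closure}, with $m\ge60$, the same sample
and privacy bounds suffice to estimate the empirical error of every
$g\in\cC=G(\cH_1,\ldots,\cH_k)$ on an arbitrary labeled sample to within $\alpha$.
They also suffice for proper agnostic learning of any subclass of $\cC$.
\end{corollary}

\begin{proof}
Regard each $\cH_i$ as a class on $\cX\times\{0,1\}$ that ignores the label. Add
the class whose only member is the label. Laplace noise gives it a weak sanitizer
on $60$ records. Apply Theorem~\ref{thm:closure} to
$G(z_1,\ldots,z_k)\oplus z_{k+1}$.

Minimizing the estimates over any subset of $\cC$, such as the completions of a
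prefix, gives the minimum empirical error to within $\alpha$ and a hypothesis
within $2\alpha$ of that minimum. The class $\cC$ has VC dimension $O(kv\log(2kv))$,
so the sample bound also suffices for uniform convergence. Rescaling $\alpha$ and
$\beta$ by constants gives the learner.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We use a standard form of the fingerprinting argument~\cite{BUV,BSU}, proved in
Appendix~\ref{app:finger}.

\begin{lemma}\label{lem:finger}
Suppose that an algorithm receives $z$ groups of $t$ rows in $\{0,1\}^d$, and
estimates each of the $zd$ column means of the groups by a number in $[0,1]$.
Suppose that, on every input, the expected absolute error averaged over these
estimates is at most $1/8$. If the algorithm is $(\eps,\delta)$-differentially
private with $\eps\le1$ and $\delta\le1/(100t)$, then $t\ge\sqrt d/(48\eps)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
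Let $k\ge3$ and $w\ge100$ be integers, $0<\alpha\le1/1200$ and $\delta_0\in(0,1)$.
There are a function $G$ and classes $\cH_1,\ldots,\cH_k$, each with a weak
sanitizer on $w\cdot\operatorname{polylog}(w,1/\alpha,1/\delta_0)$ records, with
the following property. Every $(\eps,\delta)$-differentially private
$(\alpha,1/10)$-sanitizer for $G(\cH_1,\ldots,\cH_k)$ on $n$ records, with
$\eps\le1$ and $\delta\le1/(100n)$, has
\[
 n=\Omega\!\left(\frac{k^{3/2}w^2}{\eps\alpha^2}\right).
\]
\end{theorem}

\begin{proof}
Let $k'=\lfloor(k-1)/2\rfloor$, $g=k'w$, $d=k'w^2$ and
$D=\lfloor(1200\alpha)^{-2}\rfloor$. The domain consists of triples
$(a,b,y)\in[g]\times[D]\times\{0,1\}^d$. Let $\Psi\subseteq\{0,1\}^{[D]}$ be a
family of size $O(D^4)$ that is closed under complement and supports a distribution
with uniform, four-wise independent coordinates. One may take the first bit of the
values of polynomials of degree at most three over a binary field.

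\paragraph{The components.}
Split $[g]$ into $k'$ blocks of size $w$, and $[d]$ into $k'$ blocks of size $w^2$.
For $i\le k'$, let $\cH_i$ consist of the functions $\mathbf 1[a\in T]$ with $T$
inside the $i$th block of $[g]$. Let $\cH_{k'+i}$ consist of the zero function and
the coordinates $y_j$ in the $i$th block of $[d]$. Let $\cH_{2k'+1}$ consist of the
functions $\psi(b)$ for $\psi\in\Psi$. If $k$ is even, add an unused constant
component.

The three types have, respectively, $2^w$, $w^2+1$ and $O(D^4)$ members, and at
most $w+1$, $2^{w^2}$ and $D$ cells. Theorem~\ref{thm:pmw} gives the claimed weak
sanitizers. Let $G$ be the conjunction of the OR of the first $k'$ inputs, the OR
of the next $k'$ inputs, and input $2k'+1$. The composed class contains
\[
 \mathbf 1[a\in T]\,\psi(b)\,y_j
 \qquad\text{for all }T\subseteq[g],\ \psi\in\Psi,\ j\in[d].
\]

\paragraph{The attack.}
Set $D'=\min\{D,n\}$, $g'=\min\{g,\lfloor n/D'\rfloor\}$, $z=g'D'$ and
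$t=\lfloor n/z\rfloor$. Then $zt\ge n/2$, and either $z=gD$ or $z>n/2$. Index $z$
groups of $t$ rows by $(a,b)\in[g']\times[D']$, and attach its index to each row.
Pad to $n$ records with fixed records having $y=0$. If $\mu_{abj}$ are the group
means, the displayed query has answer $(t/n)\sum_{a\in T}\sum_b\psi(b)\mu_{abj}$,
for $T\subseteq[g']$.

Run the sanitizer. Choose $\widehat\mu\in[0,1]^{zd}$ whose answers under this
formula are within $\alpha$ of the released ones, or choose it arbitrarily if there
is none. When the sanitizer succeeds, such a vector exists, and its answers are
within $2\alpha$ of those of $\mu$.

Fix $j$, and let $e_a\in\mathbb R^{D'}$ have entries
$\widehat\mu_{abj}-\mu_{abj}$. Let $\chi=2\psi-1$, restricted to $[D']$. Using
$\psi$ and its complement gives
$(t/n)|\sum_{a\in T}\langle\chi,e_a\rangle|\le4\alpha$ for all $T$. Splitting the
indices $a$ by sign gives
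\[
 \sum_a|\langle\chi,e_a\rangle|\le8\alpha n/t\le16\alpha z.
\]
For four-wise independent $\chi$, the second moment of $\langle\chi,e_a\rangle$ is
$\|e_a\|_2^2$, and the fourth is at most $3\|e_a\|_2^4$. By H\"older's inequality,
$\E|\langle\chi,e_a\rangle|\ge\|e_a\|_2/\sqrt3\ge\|e_a\|_1/\sqrt{3D}$. Hence
\[
 \frac1z\sum_a\|e_a\|_1\le16\alpha\sqrt{3D}\le\frac1{40}.
\]
Including failures, the expected average error is at most $1/40+1/10=1/8$.
Lemma~\ref{lem:finger} gives $t\ge\sqrt d/(48\eps)>2$. This excludes $z>n/2$, so
$z=gD$ and $n\ge gD\sqrt d/(48\eps)$, as claimed.
\end{proof}

\appendix

\section{Proof of the Compression Lemma}\label{app:compress}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $\mathcal G=\bigcup_{t\in\Gamma}\cF_t$, which we may assume is nonempty. Draw
$y$ independent uniform elements of $A$. By Chernoff's bound and a union bound over
traces, some member of $\mathcal G$ contains fewer than $\tau y/2$ of them with
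probability at most $(n+1)^ue^{-\tau y/8}<1$. Thus the sequence defining $Y(\cF)$
exists for every $\cF\subseteq\mathcal G$. For $\sigma\in\Gamma^a$, write
$Y_\sigma:=Y(\cF_{\sigma_1}\cup\cdots\cup\cF_{\sigma_a})$.

We first show that, for every distribution $\nu$ on $\mathcal G$, some $Y_\sigma$
meets ranges of total probability at least $1/2$. Let $p=\lceil6/\tau\rceil$. Each
$p$-tuple of points defines the set of ranges that it meets. On any $t$ ranges,
this set system has at most $(t+1)^{u^*p}$ traces, so its VC dimension is
$O(u^*p\log(u^*p))=O(u^*\lambda/\tau)$. Theorem~\ref{thm:vc} gives ranges
$r_1,\ldots,r_a\in\mathcal G$ that approximate $\nu$ to within $1/4$ on this system.
Choose $\sigma$ with $r_j\in\cF_{\sigma_j}$ for all $j$.

A tuple of $p$ independent uniform entries of $Y_\sigma$ misses a given $r_j$ with
probability at most $(1-\tau/2)^p<1/4$. Some such tuple therefore meets at least
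$3/4$ of the $r_j$. It meets ranges of $\nu$-probability at least $1/2$, and so
does $Y_\sigma$.

By the minimax theorem, there is a distribution on $\Gamma^a$ under which each set
$\{\sigma:Y_\sigma\text{ meets }r\}$, for $r\in\mathcal G$, has probability at
least $1/2$. The trace of this set on $t$ tuples is determined by the trace of $r$
on at most $ty$ points. Hence this second set system has at most $(ty+1)^u$ traces
on $t$ tuples, and VC dimension $O(u\log(uy))=O(u\lambda)$. By
Theorem~\ref{thm:vc}, there are $b=O(u\lambda)$ tuples among which each of these
sets has frequency at least $1/4$. Take them as the rows of $I$.
\end{proof}

\section{Proof of the Charging Lemma}\label{app:charge}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Since $\gamma\le U$, we have $\gamma\le\sqrt c\,\eps/\log(2/\delta)\le1/6$ for small
$c$. In particular, $P$ and $Q$ have the same support. We work under $P$.

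Each $d_t$ is determined by the entries before $t$, so $d_t\le U$. When the partial
sum of the $d_t$ first exceeds $3Uj$, it is therefore at most $3Uj+U$. By Markov's
inequality, the remaining sum exceeds $2U$ with conditional probability at most
$1/2$. Induction gives $\Pr[\sum_td_t>3Uj]\le2^{-j}$ for integers $j\ge0$. Fix
$j=\lceil\log_2(4/\delta)\rceil$.

Let $\Lambda_t$ be the likelihood ratio of $Q$ to $P$ on the first $t$ entries. It
is a martingale with $\Lambda_0=1$. Stop it when $|\Lambda_t-1|>\eps/2$ first
holds, and let $F$ be the event that this happens. Before stopping,
$\Lambda_{t-1}\le3/2$. Also $|Q_t/P_t-1|\le2\gamma$. The increments are thus
bounded by $3\gamma$, and their conditional variances are at most
\[
 \frac94\sum_\omega\frac{(Q_t(\omega)-P_t(\omega))^2}{P_t(\omega)}
 \le\frac94\cdot2\gamma\cdot2d_t=9\gamma d_t.
\]
Theorem~\ref{thm:freedman} gives, for small $c$,
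\[
 P(F)\le\frac\delta4
 +2\exp\left(-\frac{\eps^2/4}{54\gamma Uj+3\gamma\eps}\right)\le\frac\delta2.
\]
At the stopping time the likelihood ratio is at most $3/2+3\gamma\le2$, so
$Q(F)\le2P(F)\le\delta$. Outside $F$, the likelihood ratio of the entire sequence
lies in $[1-\eps/2,1+\eps/2]\subseteq[e^{-\eps},e^{\eps}]$. Both inequalities
required for indistinguishability follow.
\end{proof}

\section{Fingerprinting and Dimension Bounds}\label{app:finger}

\begin{proof}[Proof of Lemma~\ref{lem:finger}]
For each group $a$ and column $j$, draw $p_{aj}$ uniformly from $[0,1]$. Then draw
the entries $y_{aij}$, for $i\in[t]$, as independent bits with mean $p_{aj}$. Write
$\mu_{aj}$ for their average and $\widehat\mu_{aj}$ for its estimate.

The function $\phi(p)=\E[\widehat\mu_{aj}\mid p_{aj}=p]$ is a polynomial.
Differentiating the product measure gives
$p(1-p)\phi'(p)=\E[\widehat\mu_{aj}\sum_i(y_{aij}-p)\mid p_{aj}=p]$. Integrating by
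parts and using $\E[\mu_{aj}(2p_{aj}-1)]=1/6$, we obtain
\[
 \E\Bigl[\widehat\mu_{aj}\sum_i(y_{aij}-p_{aj})\Bigr]
 =\E[\widehat\mu_{aj}(2p_{aj}-1)]\ge\frac16-\E|\widehat\mu_{aj}-\mu_{aj}|.
\]
Set $X_{ai}:=\sum_j\widehat\mu_{aj}(y_{aij}-p_{aj})$. Summing gives
$\sum_{a,i}\E X_{ai}\ge zd/24$.

Fix a row $(a,i)$ and write $X=X_{ai}$. Define $X'$ by the same formula, using
estimates computed after that row is replaced by a fresh draw. Given $p$ and these
estimates, $X'$ has mean zero and variance at most $d/4$. Its positive and negative
parts therefore have a common expectation $\eta\le\sqrt d/4$. Since $X$ and $X'$
are bounded by $d$, privacy gives $\E X_+\le e^\eps\eta+\delta d$ and
$\E X_-\ge e^{-\eps}\eta-\delta d$. Hence $\E X\le\eps\sqrt d+2\delta d$.
Comparing the two bounds yields $d/24\le t\eps\sqrt d+d/50$, which implies the
claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dims}]
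If $d$ members of the class have $2^d$ cells, encode each row in $\{0,1\}^d$ by a
point of the corresponding cell. The weak sanitizer estimates every column mean
with expected error at most $1/10$. Lemma~\ref{lem:finger}, with $z=1$ and $t=m$,
gives $d\le(48m)^2$.

Now let $V$ be a nonempty shattered set, and run the sanitizer on independent
uniform points $x_1,\ldots,x_m\in V$. Choose a distribution $\nu$ on $V$ whose
answers are within $1/20$ of the released ones, or an arbitrary distribution if
there is none. On success, $\nu(\{x_1,\ldots,x_m\})\ge9/10$, since this set is a
trace of the class on $V$. Thus $\sum_i\E\,\nu(x_i)\ge0.85$. If $x_i$ is replaced
in the input by a fresh point, the expected mass of $x_i$ is $1/|V|$. Privacy
therefore gives $\E\,\nu(x_i)\le e/|V|+\delta_0$. We conclude that
$em/|V|\ge0.84$, so $|V|\le4m$.
\end{proof}

\end{document}
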